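\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}
\usepackage{float,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\M}{\mathbb M}
\newcommand{\R}{\mathbb R}
\newcommand{\PC}{{\cal P}_C}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Optimal Projection Complexity of Smooth Convex Optimization\\ on Hadamard Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:}
We consider the minimization of a geodesically convex function with $L$-Lipschitz gradient over a closed convex subset of a Hadamard manifold, the set being accessed through its metric projection. The known rates for this problem depend on a lower bound for the curvature. We determine the best bound that is valid on all Hadamard manifolds at once. If a solution lies within distance $R$ of the initial point and the gradient there has norm at most $G$, then
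\[
\Theta\Big(\frac{LR^2}{\eps}+\frac{G\sqrt L\,R^2}{\eps^{3/2}}\Big)
\]
projections are necessary and sufficient to reach a small accuracy $\eps$. For $G>0$, the optimal rate after $T$ projections is therefore $T^{-2/3}$. For strongly convex objectives it is $T^{-2}$, so no projection-based method converges linearly at a curvature-free rate. The upper bounds are attained by a projected gradient method that takes several gradient steps between consecutive projections. The lower bounds hold in dimension three, for randomized algorithms that know both the manifold and the objective.

\medskip
\noindent{\bf Keywords:} Hadamard manifolds; projected gradient method; metric projection; oracle complexity; lower bounds.

\section{Introduction}

The subject of this paper is the problem
\begin{equation}\label{eq:prob}
\min\{\,f(p):\ p\in C\,\},
\end{equation}
in which $\M$ is a Hadamard manifold, $f:\M\to\R$ is geodesically convex with $L$-Lipschitz gradient, and the closed geodesically convex set $C\subset\M$ is available through its metric projection $\PC$. The basic method for it is the projected gradient iteration
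\begin{equation}\label{eq:pg}
p_{k+1}=\PC\big(\exp_{p_k}(-\alpha\grad f(p_k))\big).
\end{equation}
Ferreira, Gon\c calves, Gonz\'alez and Louzeiro \cite{FGGL} recently analyzed \eqref{eq:pg}, and a backtracking version of it, on arbitrary Hadamard manifolds. Their estimates contain no curvature constants, but they control the length of the projected step rather than the optimality gap. They list sharper complexity bounds among the questions left open.

The available bounds on the optimality gap do involve the curvature. Suppose that the sectional curvature is at least $-K$ and that $\|\grad f\|\le G$ on $C$. The bounds of \cite{MRCP,BJJP} for \eqref{eq:pg} are then the Euclidean ones multiplied by a factor $\zeta$ of order $1+\sqrt K\,G/L$. This factor is tied to the constraint. At a constrained solution the gradient need not vanish, so the trial points stay at a distance of about $G/L$ from $C$, and negative curvature shortens the step when they are projected back. Without constraints, gradient descent on a strongly convex function converges linearly at a rate that depends on $L/\mu$ only \cite{Udriste}.

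It is natural to ask whether the dependence on the curvature comes from the analysis, from the method \eqref{eq:pg}, or from the use of projections as such. We show that it is inherent in the use of projections, and we find the exact rates that remain when nothing is assumed about the curvature. In the following summary, $R$ bounds the distance from the initial point to a solution $p^*$, and $G$ bounds $\|\grad f(p^*)\|$.

\begin{itemize}
\item On every Hadamard manifold, $O(LR^2/\eps+G\sqrt LR^2/\eps^{3/2})$ projections suffice to find a feasible point with gap at most $\eps\le LR^2$ (Theorem~\ref{th:upper}). An explicit method that projects after every $m$ gradient steps achieves this. So does an implicit variant with only logarithmically many gradient evaluations per projection.

\item No algorithm can improve this bound by more than an absolute constant, for any $G\ge0$ and any $\eps\le cLR^2$ (Theorem~\ref{th:lower}). This is our main result. In Euclidean space, by contrast, $O(\sqrt{LR^2/\eps})$ projections suffice whatever the value of $G$ \cite{BeckTeboulle}.

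\item If $f$ is $\mu$-strongly convex on $C$, with $\mu\le cL$ and $G>0$, the optimal number of projections is of order $G\sqrt L/(\mu\sqrt\eps)$ as $\eps\to0$ (Corollary~\ref{co:strong} and Theorem~\ref{th:lowerstrong}). In particular, no algorithm can dispense with a power of $\zeta$ in the linear rate of \cite{MRCP} (Remark~\ref{rk:zeta}).
\end{itemize}

The hard manifold is a warped product over the Euclidean plane. Its curvature is bounded but, as it must, depends on $\eps$. When the warping is strong, the manifold resembles a tree of flat sheets that branch along the level curves of the warping function. We arrange for these curves to be gradient lines of the objective, which keeps the objective smooth however strong the branching is. We also arrange for them to be convex, which prevents a projection from reaching far beyond the last known branch point. Convexity of the objective limits how much the curves can bend, and this trade-off produces the exponent $3/2$.

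\medskip
\noindent{\bf Related work.}
Curvature-dependent rates for projected first-order methods begin with Zhang and Sra \cite{ZhangSra}. Mart\'inez-Rubio, Roux, Criscitiello and Pokutta \cite[Proposition~6]{MRCP} prove linear convergence of \eqref{eq:pg} for strongly convex objectives. Bergmann, Jasa, John and Pfeffer \cite[Theorem~4.6]{BJJP} obtain an $O(1/k)$ rate for the intrinsic proximal gradient method. Both results carry the factor $\zeta$. Curvature-free rates are known for the smaller class of horospherically convex functions \cite{CK}. They are also known for the composite method of \cite[Proposition~5]{MRP}, which replaces the projection by the minimization of a possibly nonconvex model over $C$.

Our implicit variant is an inexact form of backward--backward splitting, which Banert \cite{Banert} and Ba\v c\'ak \cite{BacakMeans} studied in Hadamard spaces. Its inner iteration is the composite method of \cite{MRP}. Saving projections by taking several infeasible steps is a familiar idea in Euclidean optimization \cite{TJNO}.

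Lower bounds under negative curvature are due to Hamilton and Moitra \cite{HM} and to Criscitiello and Boumal \cite{CB22,CB23}; see \cite{Cris26,Wu26} for recent tight results in hyperbolic space. Those works count evaluations of an unknown objective. From \cite{HM,CB22} we take the idea of hiding the solution among many candidates that cannot be told apart from a distance. The use of maxima of slightly shifted convex functions goes back to \cite{NY}. A model with a known objective and a hidden feasible set is used in \cite{Barrier} for nonconvex Euclidean problems. We know of no earlier lower bound for metric projections in smooth geodesically convex optimization.

Section~\ref{sec:prelim} collects the geometric tools, and Section~\ref{sec:model} fixes the assumptions and the oracle model. The methods are analyzed in Section~\ref{sec:upper}, and the lower bounds are proved in Section~\ref{sec:lower}. Section~\ref{sec:concl} lists some open questions.

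\section{Preliminaries}\label{sec:prelim}

All manifolds are finite-dimensional, and convexity always means geodesic convexity. We write $d$ for the distance, $\log_p$ for the inverse of $\exp_p$, and $P_{pq}$ for parallel transport along the geodesic from $p$ to $q$. The facts recalled here can be found in \cite{BH,Boumal}.

\begin{lemma}\label{le:cos}
For all points $x,y,z$ of a Hadamard manifold, $\|\log_xy-\log_xz\|\le d(y,z)$. Equivalently,
\[
d^2(x,y)+d^2(x,z)-2\langle\log_xy,\log_xz\rangle\le d^2(y,z).
\]
\end{lemma}

The function $\frac12d^2(p,\cdot)$ is $1$-strongly convex, and its gradient at $y$ is $-\log_yp$. A function that is convex near each point is convex, since this is true on the real line. We say that $\grad f$ is $L$-Lipschitz if $\|P_{pq}\grad f(p)-\grad f(q)\|\le L\,d(p,q)$ for all $p,q$. For smooth $f$ this follows from $\|\Hess f\|\le L$. A convex function with $L$-Lipschitz gradient satisfies
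\begin{equation}\label{eq:sandwich}
0\le f(q)-f(p)-\langle\grad f(p),\log_pq\rangle\le\frac L2d^2(p,q),\qquad\forall\,p,q\in\M.
\end{equation}

\subsection{Metric Projection}

The next lemma follows from \cite[II.2.4 and II.2.5]{BH} and Lemma~\ref{le:cos}.

\begin{lemma}\label{le:proj}
Let $C\subset\M$ be nonempty, closed and convex, let $y\in\M$, and set $z=\PC(y)$. Then:
\begin{enumerate}
\item[(i)] $\langle\log_zy,\log_zq\rangle\le0$ and $d^2(z,q)+d^2(y,z)\le d^2(y,q)$ for all $q\in C$;
\item[(ii)] every point of the geodesic segment from $z$ to $y$ has projection $z$;
\item[(iii)] the function $d(\cdot,C)$ is convex.
\end{enumerate}
\end{lemma}

\subsection{Warped Product Manifolds}

Given a smooth convex function $\varphi:\R^2\to\R$, let $\M_\varphi$ be $\R^3$ with coordinates $(u,v,\theta)$ and metric
\[
du^2+dv^2+e^{2\varphi(u,v)}d\theta^2 .
\]
Functions of $(u,v)$ are also regarded as functions on $\M_\varphi$. The symbols $\nabla$ and $\nabla^2$ denote their Euclidean derivatives.

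\begin{lemma}\label{le:warp}
The following statements hold.
\begin{enumerate}
\item[(i)] $\M_\varphi$ is a Hadamard manifold with sectional curvature at least $-\sup(|\nabla\varphi|^2+\|\nabla^2\varphi\|)$.
\item[(ii)] Translations in $\theta$ are isometries, the planes $\{\theta={\rm const}\}$ are flat and totally geodesic, and the map $(u,v,\theta)\mapsto(u,v)$ is nonexpansive.
\item[(iii)] If $H$ is a smooth function of $(u,v)$, then $\grad H=(\nabla H,0)$. In the orthonormal frame $(\partial_u,\partial_v,e^{-\varphi}\partial_\theta)$,
\[
\Hess H=\begin{pmatrix}\nabla^2H&0\\0&\langle\nabla H,\nabla\varphi\rangle\end{pmatrix}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
By Bishop and O'Neill \cite[Section~7]{BO}, a warped product of $\R^2$ and $\R$ with smooth positive warping function $S$ is complete. Its sectional curvatures have the form $-a^2\nabla^2S(e,e)/S$, with $|a|\le1$ and $|e|=1$. Taking the convex function $S=e^\varphi$ gives (i). Item (ii) follows from the form of the metric, each plane being the fixed set of a reflection. The planar part $x$ of a geodesic satisfies $\ddot x=e^{2\varphi}\dot\theta^2\nabla\varphi(x)$. Differentiating $H(x)$ twice gives (iii).
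\end{proof}

\section{Constrained Optimization on Hadamard Manifolds}\label{sec:model}

Let $p_0\in C$ be the initial point and $f^*$ the optimal value of \eqref{eq:prob}. We use the following assumptions, the last one only where stated.
\begin{itemize}
\item[{\bf(A1)}] $f$ is convex on $\M$, and $\grad f$ is $L$-Lipschitz on $\M$.
\item[{\bf(A2)}] Problem \eqref{eq:prob} has a solution $p^*$ with $d(p_0,p^*)\le R$ and $\|\grad f(p^*)\|\le G$.
\item[{\bf(A3)}] $f$ is $\mu$-strongly convex on $C$, where $0<\mu\le L$.
\end{itemize}
In \cite{FGGL} the gradient is assumed Lipschitz on $C$ only. Assumption {\bf(A1)} also concerns infeasible points; see Remark~\ref{rk:local}.

\begin{definition}\label{def:alg}
A \emph{projection algorithm with budget $T$} knows $\M$, $f$, $p_0$ and all the constants, and may compute freely with them. It chooses points $y_1,\dots,y_T\in\M$ one after another and receives $\PC(y_k)$ after choosing $y_k$. It then returns a point $\hat p$. Each choice is a measurable function of the earlier answers and of a random seed. The algorithm \emph{succeeds} if $\hat p\in C$ and $f(\hat p)-f^*\le\eps$.

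The \emph{projection complexity} ${\cal T}(\eps)$ is the least $T$ with the following property. For every $\M$, $f$, $p_0$ satisfying {\bf(A1)}, some algorithm with budget $T$ succeeds with probability at least $1/2$ for every closed convex set $C\ni p_0$ satisfying {\bf(A2)}.
\end{definition}

The constant $G$ acts as a Lagrange multiplier, in the sense of the following exact penalty inequality.

\begin{lemma}\label{le:penalty}
Under {\bf(A1)} and {\bf(A2)}, $f(y)\ge f^*-G\,d(y,C)$ for all $y\in\M$.
\end{lemma}
\begin{proof}
Let $g=\grad f(p^*)$ and $z=\PC(y)$. Optimality of $p^*$ gives $\langle g,\log_{p^*}z\rangle\ge0$. By \eqref{eq:sandwich} and Lemma~\ref{le:cos},
\[
f(y)-f^*\ge\langle g,\log_{p^*}y\rangle\ge\langle g,\log_{p^*}y-\log_{p^*}z\rangle\ge-G\,d(y,z).\qedhere
\]
\end{proof}

\section{Projected Gradient Method with Several Steps per Projection}\label{sec:upper}

In this section {\bf(A1)} and {\bf(A2)} hold and $0<\eps\le LR^2$. We fix
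\begin{equation}\label{eq:t}
0<t\le t_\eps:=\min\Big\{\frac1{4L},\ \frac{\sqrt\eps}{7G\sqrt L}\Big\},\qquad T:=\Big\lceil\frac{4R^2}{t\eps}\Big\rceil,\qquad\bar G:=G+LR,
\end{equation}
with $t_\eps=1/(4L)$ if $G=0$. Note that $t\bar G\le R/7+R/4\le R/2$.

Both methods below produce a trial point and project it. Their analysis rests on the function
\[
V(y):=d^2(y,p^*)+(1-3Lt)\,t^2\|\grad f(y)\|^2+2t\,\big(f(y)-f^*\big).
\]
We call $y$ \emph{admissible for} $p\in C$ if $V(y)\le d^2(p,p^*)+t\eps/8$.

\begin{lemma}\label{le:step}
Let $y$ be admissible for $p$, and let $z=\PC(y)$. If $f(z)-f^*>\eps$, then
\[
d^2(z,p^*)<d^2(p,p^*)-t\eps/4.
\]
\end{lemma}
\begin{proof}
Put $a=t\|\grad f(y)\|$, $b=d(y,z)$ and $Q=(1-3Lt)a^2+b^2+2t(f(y)-f^*)$. By Lemma~\ref{le:proj}(i),
\begin{equation}\label{eq:Q0}
d^2(z,p^*)\le V(y)-Q\le d^2(p,p^*)+t\eps/8-Q .
\end{equation}
We bound $Q$ from below in two ways. First, \eqref{eq:sandwich} gives
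\[
2t(f(z)-f(y))\le2ab+Ltb^2\le a^2+b^2+Ltb^2,
\]
and therefore
\begin{equation}\label{eq:Q1}
Q\ge2t(f(z)-f^*)-Lt\,(3a^2+b^2).
\end{equation}
Second, Lemma~\ref{le:penalty} and $Lt\le1/4$ give
\begin{equation}\label{eq:Q2}
Q\ge\frac{a^2}4+b^2-2tGb\ge\frac{3a^2+b^2}{12}-2t^2G^2 .
\end{equation}
Adding $12Lt$ times \eqref{eq:Q2} to \eqref{eq:Q1}, we obtain
\[
(1+12Lt)\,Q\ge2t\,\big(f(z)-f^*-12Lt^2G^2\big).
\]
By \eqref{eq:t}, $12Lt^2G^2\le\eps/4$ and $1+12Lt\le4$. Hence $Q>3t\eps/8$, and \eqref{eq:Q0} finishes the proof.
\end{proof}

\subsection{Explicit Gradient Steps}

The first method is \eqref{eq:pg} with the projection applied once every $m$ steps.

\begin{algorithm}[H]
\caption{Projected Gradient Method with $m$ Explicit Steps}\label{alg:exp}
\begin{algorithmic}[1]
\State Take $t$ and $T$ as in \eqref{eq:t}. Set $m=\lceil64\,tL\bar GR/\eps\rceil$ and $\alpha=t/m$.
\State For $k=0,\dots,T-1$, set $y^0=p_k$ and compute
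\[
y^{i+1}=\exp_{y^i}\big(-\alpha\grad f(y^i)\big)\quad(0\le i<m),\qquad p_{k+1}=\PC(y^m).
\]
\State Return a point with the smallest value of $f$ among $p_1,\dots,p_T$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{le:exp}
In Algorithm~\ref{alg:exp}, if $d(p_k,p^*)\le R$, then $y^m$ is admissible for $p_k$.
\end{lemma}
\begin{proof}
Let $g_i=\|\grad f(y^i)\|$. We have $g_0\le\bar G$ and $g_{i+1}\le(1+L\alpha)g_i$. Hence
\[
(1-Lt)\,g_m\le g_i\le2\bar G,\qquad d(y^i,p^*)\le R+2t\bar G\le2R,\qquad 0\le i\le m .
\]
The vector $\log_{y^{i+1}}y^i=\alpha P_{y^iy^{i+1}}\grad f(y^i)$ differs from $\alpha\grad f(y^{i+1})$ by at most $L\alpha^2g_i$. Lemma~\ref{le:cos} with $x=y^{i+1}$ and convexity of $f$ then give
\begin{equation}\label{eq:inner}
d^2(y^{i+1},p^*)+\alpha^2g_i^2+2\alpha\big(f(y^{i+1})-f^*\big)\le d^2(y^i,p^*)+8L\alpha^2\bar GR .
\end{equation}
By \eqref{eq:sandwich},
\[
f(y^j)-f(y^{j+1})\ge\alpha(1-L\alpha/2)g_j^2\ge\alpha(1-3Lt)g_m^2,\qquad 0\le j<m.
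\]
Consequently,
\[
\alpha^2g_i^2+2\alpha\big(f(y^{i+1})-f(y^m)\big)\ge(1-3Lt)\,\alpha^2g_m^2\,\big(2(m-i)-1\big).
\]
The numbers $2(m-i)-1$, $0\le i<m$, add up to $m^2$. Summing \eqref{eq:inner} therefore yields
\[
V(y^m)\le d^2(p_k,p^*)+8L\alpha t\bar GR .
\]
The last term is at most $t\eps/8$ by the choice of $m$.
\end{proof}

\subsection{Implicit Gradient Steps}

The second method approximates a proximal step for $f$. It evaluates far fewer gradients, at the price of a subproblem that involves the geometry of $\M$ but not the set $C$. The subproblem is coercive, so it has a solution, although it need not be convex.

\begin{algorithm}[H]
\caption{Projected Gradient Method with an Implicit Step}\label{alg:imp}
\begin{algorithmic}[1]
\State Take $t$ and $T$ as in \eqref{eq:t}. Set $m=\lceil\log_2(8T)\rceil$.
\State For $k=0,\dots,T-1$, set $y^0=p_k$ and compute, for $0\le i<m$,
\[
y^{i+1}\in\argmin_{y\in\M}\Big\{\langle\grad f(y^i),\log_{y^i}y\rangle+\frac L2d^2(y^i,y)+\frac1{2t}d^2(p_k,y)\Big\}.
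\]
Then set $p_{k+1}=\PC(y^m)$.
\State Return a point with the smallest value of $f$ among $p_1,\dots,p_T$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{le:imp}
In Algorithm~\ref{alg:imp}, if $d(p_k,p^*)\le R$, then $y^m$ is admissible for $p_k$.
\end{lemma}
\begin{proof}
Let $\hat y$ minimize the $(1/t)$-strongly convex function $J=f+d^2(p_k,\cdot)/(2t)$. Then $\log_{\hat y}p_k=t\grad f(\hat y)$. Lemma~\ref{le:cos} with $x=\hat y$ and convexity of $f$ give $V(\hat y)\le d^2(p_k,p^*)$. Moreover,
\[
d^2(p_k,\hat y)/t\le f(p_k)-f(\hat y)\le\bar G\,d(p_k,\hat y),
\]
so $d(p_k,\hat y)\le R/2$.

By \eqref{eq:sandwich}, after adding the constant $f(y^i)$, the function minimized by $y^{i+1}$ lies between $J$ and $J+\frac L2d^2(y^i,\cdot)$. Hence
\[
\frac1{2t}d^2(y^{i+1},\hat y)\le J(y^{i+1})-J(\hat y)\le\frac L2d^2(y^i,\hat y).
\]
Since $Lt\le1/4$, it follows that $d(y^m,\hat y)\le2^{-m}R/2$.

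Both $y^m$ and $\hat y$ lie in the ball of radius $2R$ about $p^*$. On this ball $t\|\grad f\|\le R$, so $V$ is $7R$-Lipschitz there. Thus $V(y^m)\le V(\hat y)+4R^22^{-m}$, and $4R^22^{-m}\le R^2/(2T)\le t\eps/8$.
\end{proof}

\subsection{Complexity Analysis}

\begin{theorem}\label{th:upper}
Assume {\bf(A1)} and {\bf(A2)}, and let $0<\eps\le LR^2$. Algorithms~\ref{alg:exp} and~\ref{alg:imp} both return a point $\hat p\in C$ with $f(\hat p)-f^*\le\eps$. For $t=t_\eps$, the number of projections satisfies
\[
T\le1+\frac{16LR^2}{\eps}+\frac{28\,G\sqrt L\,R^2}{\eps^{3/2}} .
\]
The number of gradient evaluations is then $O(L\bar GR^3/\eps^2)$ for Algorithm~\ref{alg:exp} and $O(T\log T)$ for Algorithm~\ref{alg:imp}.
\end{theorem}
\begin{proof}
Suppose that $f(p_k)-f^*>\eps$ for $k=1,\dots,T$. By induction, Lemmas~\ref{le:step}, \ref{le:exp} and~\ref{le:imp} give $d^2(p_k,p^*)<R^2-kt\eps/4$ for these $k$. This is impossible for $k=T$. The bound on $T$ follows from \eqref{eq:t}, and the number of gradient evaluations is $mT$.
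\end{proof}

Restarting gives the bound for strongly convex problems.

\begin{corollary}\label{co:strong}
Assume {\bf(A1)} and {\bf(A3)}. Suppose that $\|\grad f(p^*)\|\le G$ and $f(p_0)-f^*\le\Delta$. For $0<\eps\le\Delta/2$, a feasible point with gap at most $\eps$ can be found with
\[
O\Big(\frac L\mu\log\frac\Delta\eps+\frac{G\sqrt L}{\mu\sqrt\eps}\Big)
\]
projections.
\end{corollary}
\begin{proof}
Let $\eps_i=2^{-i}\Delta$. By {\bf(A3)}, a feasible point with gap at most $\eps_{i-1}$ lies within distance $R_i=2\sqrt{\eps_i/\mu}$ of $p^*$, and $\eps_i\le LR_i^2$. Started at such a point, either algorithm reaches gap $\eps_i$ with at most $1+64L/\mu+112\,G\sqrt L/(\mu\sqrt{\eps_i})$ projections. Sum these bounds up to the first $i$ with $\eps_i\le\eps$.
\end{proof}

\begin{remark}\label{rk:local}
The analysis of Algorithm~\ref{alg:exp} uses {\bf(A1)} only on the ball of radius $2R$ about $p^*$. It therefore covers objectives such as the Karcher mean functional, whose gradient is Lipschitz on bounded sets. The choice $t=\eps/(64L\bar GR)$ is allowed in \eqref{eq:t} and gives $m=1$. With this stepsize, the classical iteration \eqref{eq:pg} has the curvature-free bound $O(L\bar GR^3/\eps^2)$.
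\end{remark}

\section{Lower Complexity Bounds}\label{sec:lower}

We work in units in which $L$ and $G$ are absolute constants, and rescale at the end. Fix parameters
\[
0<\sigma\le1/2,\qquad \ell>0,\qquad \sigma\ell\le1 .
\]
The feasible set will have diameter of order $\ell$, and the target accuracy will be of order $\sigma^2\ell^2$. Each projection will advance along the set by a distance of order at most
\[
r:=\sigma^3\ell^2 .
\]

\subsection{The Manifold and the Objective}

Let $\phi(v)=v+\frac12\log\cosh v$. Then $\phi(v)\ge v$, $\frac12<\phi'<\frac32$ and $0<\phi''\le\frac12$. Also $\phi''\ge\frac1{30}$ on $[-2,2]$. Define on the plane
\[
h=\sigma u+\phi(v),\qquad\lambda=u-\sigma v,\qquad\psi=\lambda+\chi(v),\qquad\text{where}\quad\chi(v)=\sigma\int_0^v\Big(1-\frac1{\phi'(s)}\Big)ds .
\]
We have $\chi(0)=\chi'(0)=0$ and $0<\chi''\le2\sigma$. Hence $0\le\chi(v)\le\sigma v^2$, and $\chi(v)\to\infty$ as $|v|\to\infty$. The point of these definitions is that $h$ and $\psi$ are both convex, while their gradients are orthogonal:
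\begin{equation}\label{eq:orth}
\nabla h=(\sigma,\phi'),\qquad\nabla\psi=(1,-\sigma/\phi'),\qquad\langle\nabla h,\nabla\psi\rangle=0 .
\end{equation}
For a large parameter $\kappa\ge2$, to be fixed later, set
\[
\Psi=\psi+h/\kappa,\qquad\M=\M_{\kappa\Psi}.
\]
The functions $h,\lambda,\psi,\Psi$ are $2$-Lipschitz on $\M$, and $\chi$ is $1$-Lipschitz. By Lemma~\ref{le:warp}(i), the curvature of $\M$ lies in $[-6\kappa^2,0]$.

Finally, fix a smooth convex function $F:\R\to\R$ that vanishes exactly on $(-\infty,0]$ and satisfies $F'\le1$ and $F''\le1$. The two objectives we need are
\[
f_1=\phi\circ h,\qquad f_0=F\circ h .
\]

\begin{lemma}\label{le:obj}
For every $\kappa\ge2$, the following statements hold on $\M$.
\begin{enumerate}
\item[(i)] The functions $\lambda$ and $\Psi$ are convex.
\item[(ii)] The functions $f_0$ and $f_1$ are convex with $5$-Lipschitz gradients, and $\|\grad f_1\|\le3$.
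\item[(iii)] The eigenvalues of $\Hess f_1$ are at least $\sigma^2/300$ wherever $|v|\le2$ and $|h|\le2$.
\end{enumerate}
\end{lemma}
\begin{proof}
We apply Lemma~\ref{le:warp}(iii) with $\varphi=\kappa\psi+h$. The last diagonal entry of the Hessian is $\kappa|\nabla\Psi|^2$ for $\Psi$. For $\lambda$ it is $\kappa(1+\sigma^2/\phi')+\sigma(1-\phi')>0$. This proves (i).

By \eqref{eq:orth}, $\Hess h={\rm diag}(0,\phi''(v),|\nabla h|^2)$, whatever the value of $\kappa$. Here $\frac14\le|\nabla h|^2\le\frac52$. Item (ii) now follows from
\[
\Hess f_1=\phi'(h)\Hess h+\phi''(h)\,dh\otimes dh
\]
and the same formula for $f_0$.

For (iii), let $\xi$ have components $(\xi_1,\xi_2,\xi_3)$ in the orthonormal frame, and put $\beta=\sigma\xi_1+\phi'(v)\xi_2$. Then
\[
\Hess f_1(\xi,\xi)\ge\frac{\xi_2^2}{60}+\frac{\xi_3^2}8+\frac{\beta^2}{30}.
\]
Since $\sigma^2\xi_1^2\le2\beta^2+\frac92\xi_2^2$, the right-hand side is at least $\sigma^2|\xi|^2/300$.
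\end{proof}

\subsection{Projection onto Thin Sets}

Consider the planar segment $D=\{(u,-\sigma u):-\ell\le u\le0\}$. It is parallel to $\nabla\lambda$. Put $\lambda_0=-(1+\sigma^2)\ell$. On $D$ we have $0\le v\le\sigma\ell\le1$ and $h=\frac12\log\cosh v$. Hence
\begin{equation}\label{eq:onD}
\lambda_0\le\lambda=(1+\sigma^2)u\le0,\qquad0\le\psi-\lambda\le r,\qquad\frac{v^2}5\le h\le\frac{v^2}4\qquad\text{on }D.
\end{equation}
Each set $D\times\{\theta\}$ is a geodesic segment of $\M$. The planar set
\[
\Omega=\{(u,v):\ \lambda\ge\lambda_0,\ \psi\le5r\}
\]
is compact, because $\psi=\lambda+\chi(v)$ and $\chi$ is nonnegative and coercive.

\begin{lemma}\label{le:exit}
There is $\Lambda\ge1$, independent of $\kappa$, such that no geodesic segment of length $\Lambda$ is contained in $\Omega\times\R$.
\end{lemma}
\begin{proof}
Let $\Omega$ lie in the disc of radius $\rho$ about the origin, and put $H=\frac12(u^2+v^2)+(2\rho+1)u$. Since $\partial_u\Psi\ge1$ and $|\nabla\Psi|\le2$, we have $\langle\nabla H,\kappa\nabla\Psi\rangle\ge1$ on $\Omega$. By Lemma~\ref{le:warp}(iii), the second derivative of $H$ is at least $1$ along any unit-speed geodesic in $\Omega\times\R$. The length $\Lambda'$ of such a geodesic therefore satisfies $\Lambda'^2/8\le\max_\Omega H-\min_\Omega H$.
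\end{proof}

Fix $w>0$, independently of $\kappa$, such that
\begin{equation}\label{eq:w}
w\le\sigma^2\ell^2/900,\qquad2\sqrt{2\Lambda w+w^2}\le r .
\end{equation}
In particular, $2w\le r$, $w\le1/2$ and $w\le\ell/24$. From now on $\kappa$ is so large that
\begin{equation}\label{eq:k1}
\kappa r\ge1,\qquad\text{and}\qquad|\Psi-\psi|\le r\ \text{ within planar distance $\Lambda+1$ of $D$}.
\end{equation}
Given $\theta^*\in\R$, write $D^*=D\times\{\theta^*\}$. We call a closed convex set $C$ \emph{thin around} $D^*$ if
\[
D^*\subset C\subset\{x:\ d(x,D^*)\le w\}.
\]
On such a set, \eqref{eq:onD} and \eqref{eq:k1} give
\begin{equation}\label{eq:onC}
\Psi\le3r,\qquad\Psi\le\lambda+3r .
\end{equation}

The next lemma is the heart of the lower bound. It says that a query can be projected far along $C$ only if it already contains a very accurate guess of $\theta^*$. The query may be arbitrarily far from $C$.

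\begin{lemma}\label{le:key}
Let $C$ be thin around $D^*$, let $y\in\M$, and set $z=\PC(y)$. If $\lambda(z)>\lambda_0+r$, then
\[
|\theta(y)-\theta^*|\le3\Lambda\,e^{-\kappa(\lambda(z)-2r)} .
\]
\end{lemma}
\begin{proof}
Let $\gamma:[0,\Lambda']\to\M$ be the unit-speed geodesic from $z$ to $y$.

First take $s\le\min\{\Lambda,\Lambda'\}$. Put $q=\gamma(s)$, and let $z'$ be the projection of $q$ onto $D^*$. By Lemma~\ref{le:proj}(ii), $\PC(q)=z$. Since $z'\in C$ and $d(q,z')\le s+w$, Lemma~\ref{le:proj}(i) gives
\[
d^2(z,z')\le d^2(q,z')-s^2\le2\Lambda w+w^2 .
\]
By \eqref{eq:w}, $\lambda(z')\ge\lambda(z)-r>\lambda_0$. So the segment $D^*$ continues from $z'$ in the direction $-\grad\lambda(z')$. Lemma~\ref{le:proj}(i), applied to $D^*$, yields $\langle\grad\lambda(z'),\log_{z'}q\rangle\ge0$. As $\lambda$ is convex on $\M$, we get $\lambda(q)\ge\lambda(z')$. Using $\psi\ge\lambda$ and \eqref{eq:k1}, we conclude that
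\begin{equation}\label{eq:deep}
\lambda(\gamma(s))>\lambda_0,\qquad\Psi(\gamma(s))\ge\lambda(z)-2r,\qquad 0\le s\le\min\{\Lambda,\Lambda'\}.
\end{equation}

Next suppose that $\Lambda'>\Lambda$. By Lemma~\ref{le:exit}, there is $s_0\le\Lambda$ with $\gamma(s_0)\notin\Omega\times\R$. By \eqref{eq:deep}, this means that $\psi(\gamma(s_0))>5r$. Then \eqref{eq:k1} and \eqref{eq:onC} give $\Psi(\gamma(s_0))>4r\ge\Psi(z)+r$. Convexity of $\Psi$ now implies
\begin{equation}\label{eq:deeper}
\Psi(\gamma(s))\ge\Psi(z)+rs/\Lambda\ge\lambda(z)-2r+rs/\Lambda,\qquad\Lambda\le s\le\Lambda' .
\end{equation}

Along any unit-speed curve, $|\dot\theta|\le e^{-\kappa\Psi}$. Integrating this inequality along $\gamma$, with \eqref{eq:deep}, \eqref{eq:deeper} and $\kappa r\ge1$, we obtain
\[
|\theta(y)-\theta(z)|\le\Big(\Lambda+\frac\Lambda{\kappa r}\Big)e^{-\kappa(\lambda(z)-2r)}\le2\Lambda\,e^{-\kappa(\lambda(z)-2r)} .
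\]
Finally, $z$ is joined to $D^*$ by a geodesic of length at most $w\le\Lambda$. On it, $\Psi\ge\lambda(z)-2w-r\ge\lambda(z)-2r$. Hence $|\theta(z)-\theta^*|\le\Lambda e^{-\kappa(\lambda(z)-2r)}$, and the lemma follows.
\end{proof}

\subsection{The Feasible Sets}

The segment $D^*$ cannot itself serve as the feasible set, since any one of its points reveals $\theta^*$. We thicken it in such a way that each portion depends only on the leading digits of $\theta^*$.

Fix a budget $T\ge0$, and put
\[
N=2T+2,\qquad n=4(T+1),\qquad\bar\tau=\frac{2r-\lambda_0}{14r},\qquad\eta=\frac w{2N(1+\bar\tau)} .
\]
None of these numbers depends on $\kappa$. We now fix $\kappa\ge2$ so that \eqref{eq:k1} holds and
\begin{equation}\label{eq:k2}
e^{\kappa r}\ge\max\{4n/\eta,\ 13\Lambda\}.
\end{equation}
Introduce the level function and the scales
\[
\tau=\frac{\Psi-\lambda_0}{14r},\qquad\delta_j=e^{-\kappa(\lambda_0+(14j+1)r)} .
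\]
The function $\tau$ is convex on $\M$, and $\tau\le\bar\tau$ on $D\times\R$.

Given digits $\omega=(\omega_1,\dots,\omega_N)\in\{1,\dots,n\}^N$, define for $0\le j\le N$
\[
\theta_j=\sum_{i=1}^j\omega_i\delta_i,\qquad D_j=D\times\{\theta_j\},\qquad\Phi_j=d(\cdot,D_j)+\eta\Big(j\tau-\frac{j(j-1)}2\Big).
\]
Each $\Phi_j$ is convex and depends only on $\omega_1,\dots,\omega_j$. We glue these functions by setting
\[
\Phi=\begin{cases}\Phi_0&\text{where }\tau\le-\frac12,\\[2pt]
\max\{\Phi_j,\Phi_{j+1}\}&\text{where }|\tau-j|\le\frac12,\quad0\le j<N,\\[2pt]
\Phi_N&\text{where }\tau\ge N-\frac12 .\end{cases}
\]
The feasible set and the initial point are
\[
C_\omega=\{x:\ \Phi(x)\le w/2\},\qquad p_0=(-\ell,\sigma\ell,0).
\]

\begin{lemma}\label{le:sets}
The function $\Phi$ is well defined and convex. The set $C_\omega$ contains $p_0$ and is thin around $D_N$. For $0\le j<N$, the set $C_\omega\cap\{\tau\le j+\frac12\}$ depends only on $\omega_1,\dots,\omega_{j+1}$.
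\end{lemma}
\begin{proof}
Translations in $\theta$ are isometries. Hence, for $0\le j<N$ and $\tau(x)\le j+1$,
\begin{equation}\label{eq:close}
|d(x,D_{j+1})-d(x,D_j)|\le e^{\kappa\Psi(x)}\,n\delta_{j+1}\le ne^{-\kappa r}\le\eta/4 .
\end{equation}
At such points, $\Phi_{j+1}-\Phi_j$ differs from $\eta(\tau-j)$ by at most $\eta/4$. So $\Phi_j>\Phi_{j+1}$ near the level $\tau=j-\frac12$, and $\Phi_{j+1}>\Phi_j$ near the level $\tau=j+\frac12$. Near each level $\tau=j-\frac12$, $0\le j\le N$, the two adjacent formulas for $\Phi$ therefore both equal $\Phi_j$. Thus $\Phi$ is well defined and is locally a maximum of convex functions. Hence it is convex.

At any point $x$ we have $\Phi(x)=\Phi_j(x)$ for some $j$ such that $\tau(x)\le j+1$ unless $j=N$, and $\tau(x)\ge j-\frac32$ unless $j=0$. The first property and \eqref{eq:close} give $|d(x,D_j)-d(x,D_N)|\le N\eta/4$. The second gives $j\tau(x)-j(j-1)/2\ge-\frac12$. Therefore
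\[
d(x,D_N)-N\eta\le\Phi(x)\le d(x,D_N)+N\eta\,\big(1+\max\{\tau(x),0\}\big).
\]
By the choice of $\eta$, the set $C_\omega$ is thin around $D_N$.

We have $p_0\in D_0$, and $|\tau(p_0)|\le\frac17$ by \eqref{eq:onD} and \eqref{eq:k1}. Hence $\Phi(p_0)\le\eta/4+\eta/7\le w/2$. The last assertion is immediate from the definition of $\Phi$.
\end{proof}

\subsection{Complexity Analysis}

We first prove a statement that does not mention the objective.

\begin{proposition}\label{pr:core}
Suppose that $T+1\le1/(56\sigma^3\ell)$. For every projection algorithm with budget $T$ on $\M$, started at $p_0$, there is $\omega$ such that, on the set $C_\omega$, the output satisfies
\[
\Pr\big[\,\hat p\in C_\omega\ \text{ and }\ h(\hat p)<\sigma^2\ell^2/50\,\big]\le1/4 .
\]
\end{proposition}
\begin{proof}
Write $C=C_\omega$. We claim that, for $1\le j\le N$ and $y\in\M$,
\begin{equation}\label{eq:miss}
|\theta(y)-\theta_j|\ge\frac{\delta_j}2\quad\Longrightarrow\quad\lambda(\PC(y))\le\lambda_0+(14j+4)r\ \text{ and }\ \tau(\PC(y))\le j+\frac12 .
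\end{equation}
Indeed, \eqref{eq:k2} gives $|\theta_N-\theta_j|\le2ne^{-14\kappa r}\delta_j\le\delta_j/4$. The hypothesis of \eqref{eq:miss} thus implies $|\theta(y)-\theta_N|\ge\delta_j/4$. If the bound on $\lambda$ failed, Lemma~\ref{le:key} with $\theta^*=\theta_N$ would give
\[
|\theta(y)-\theta_N|\le3\Lambda e^{-\kappa r}\delta_j<\delta_j/4,
\]
a contradiction. The bound on $\tau$ then follows from \eqref{eq:onC}.

Draw the digits independently and uniformly, and independently of the seed. Consider a simulated run in which the $k$th query $y_k$ is answered by its projection onto
\[
C^k=C\cap\{\tau\le2k-\tfrac12\}.
\]
This set is closed and convex and contains $p_0$. By Lemma~\ref{le:sets}, it depends only on $\omega_1,\dots,\omega_{2k}$. Denote the output of the simulated run by $y_{T+1}$.

For $1\le k\le T+1$, the point $y_k$ and the number $\theta_{2k-2}$ are determined by the seed and by $\omega_1,\dots,\omega_{2k-2}$. Given these data, $\theta_{2k-1}$ is uniform on $n$ values spaced $\delta_{2k-1}$ apart. Hence
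\[
\Pr\big[\,|\theta(y_k)-\theta_{2k-1}|<\delta_{2k-1}/2\,\big]\le1/n .
\]
With probability at least $3/4$, none of these $T+1$ events occurs. Assume this from now on. By \eqref{eq:miss} with $j=2k-1$, we have $\PC(y_k)\in C^k$ for every $k\le T$. All simulated answers are therefore the true ones, and $\hat p=y_{T+1}$.

Suppose that $\hat p\in C$, so that $\PC(\hat p)=\hat p$. Then \eqref{eq:miss} with $j=2T+1$ gives
\[
\lambda(\hat p)\le\lambda_0+28(T+1)r\le\lambda_0+\ell/2\le-\ell/2 .
\]
The point of $D_N$ nearest to $\hat p$ has $\lambda\le-\ell/2+2w\le-5\ell/12$. By \eqref{eq:onD}, it has $u\le-\ell/3$ and $h\ge\sigma^2\ell^2/45$. Thus
\[
h(\hat p)\ge\sigma^2\ell^2/45-2w\ge\sigma^2\ell^2/50 .
\]
Averaging over $\omega$ completes the proof.
\end{proof}

Every set $C_\omega$ is compact, has diameter at most $2\ell$, and contains the point $(0,0,\theta_N)$, at which $h=0$. If $\sigma^2\le1/112$, then $1/(\sigma^3\ell)\ge112$, so Proposition~\ref{pr:core} applies with
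\begin{equation}\label{eq:budget}
T=\lfloor1/(112\sigma^3\ell)\rfloor .
\end{equation}

It remains to rescale. Multiplying distances by $a>0$ and the objective by $b>0$ leaves projections unchanged. It multiplies gradient norms by $b/a$, and the constants $L$ and $\mu$ by $b/a^2$.

\begin{theorem}\label{th:lower}
There is an absolute constant $c>0$ such that, for all $L,R>0$, $G\ge0$ and $0<\eps\le cLR^2$,
\[
{\cal T}(\eps)\ge c\,\Big(\frac{LR^2}\eps+\frac{G\sqrt L\,R^2}{\eps^{3/2}}\Big).
\]
The bound holds already for three-dimensional manifolds, smooth objectives and compact feasible sets. Together with Theorem~\ref{th:upper}, it determines ${\cal T}(\eps)$ up to an absolute constant.
\end{theorem}
\begin{proof}
We distinguish two cases.

\smallskip\noindent\emph{Case 1: $\eps\le G^2/(92L)$.} Here the second term dominates. Use the objective $f_1$, with
\begin{equation}\label{eq:scale}
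a=\frac{5G}{3L},\qquad b=\frac{5G^2}{9L},\qquad\sigma\ell=\sqrt{\frac{51\eps}b}\le1,
\end{equation}
and $\ell=R/(2a)$. Then $\sigma^2=1020\,\eps/(LR^2)$, which is at most $1/112$ if $c$ is small. By Lemma~\ref{le:obj}(ii), the rescaled instances satisfy {\bf(A1)} and {\bf(A2)}.

We have $f^*\le0$ and $f_1\ge h$. So a feasible point with $h\ge\sigma^2\ell^2/50$ has rescaled gap larger than $\eps$. By Proposition~\ref{pr:core} and \eqref{eq:budget},
\[
{\cal T}(\eps)\ge\frac1{112\,\sigma^2\cdot\sigma\ell}\ge\frac1{112}\cdot\frac{LR^2}{1020\,\eps}\cdot\frac G{\sqrt{92L\eps}} .
\]

\noindent\emph{Case 2: $\eps>G^2/(92L)$.} Here the first term dominates, up to a factor $\sqrt{92}$. Use the objective $f_0$, with
\[
b=\frac{2\eps}{F(1/50)},\qquad a=\sqrt{\frac{5b}L},\qquad\ell=\frac R{2a},\qquad\sigma=\frac1\ell .
\]
The point $(0,0,\theta_N)$ is a solution at which the gradient vanishes, so {\bf(A1)} and {\bf(A2)} hold. A feasible point with $h\ge1/50$ has rescaled gap at least $2\eps$. Moreover, $\sigma^2=40\eps/(F(1/50)LR^2)$, which is at most $1/112$ if $c$ is small. Thus ${\cal T}(\eps)\ge1/(112\sigma^2)$, which is a constant multiple of $LR^2/\eps$.
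\end{proof}

The same instances show that Corollary~\ref{co:strong} is optimal as $\eps\to0$.

\begin{theorem}\label{th:lowerstrong}
There is an absolute constant $c>0$ with the following property. Let $L,G>0$, $0<\mu\le cL$ and $0<\eps\le cG^2/L$. There are a three-dimensional Hadamard manifold, a function $f$ satisfying {\bf(A1)} and $\|\grad f\|\le G$, a point $p_0$, and a finite family of compact convex sets containing $p_0$, such that:
\begin{enumerate}
\item[(i)] for every set of the family, {\bf(A3)} holds and $f(p_0)-f^*\le20\eps$;
\item[(ii)] every projection algorithm with budget at most $c\,G\sqrt L/(\mu\sqrt\eps)$ succeeds with probability at most $1/4$ on some set of the family.
\end{enumerate}
\end{theorem}
\begin{proof}
Use $f_1$ with \eqref{eq:scale} and $\sigma^2=1500\mu/L$. On $C_\omega$ we have $|v|\le2$ and $|h|\le2$. By Lemma~\ref{le:obj}(iii), the rescaled objective is strongly convex on $C_\omega$ with modulus $b\sigma^2/(300a^2)=\mu$.

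Since $h(p_0)\le\sigma^2\ell^2/4$ and $h\ge-2w$ on $C_\omega$, the initial gap is at most
\[
\tfrac32\,b\,\sigma^2\ell^2\big(\tfrac14+\tfrac1{450}\big)\le20\eps .
\]
This proves (i). Item (ii) follows as in Case 1 above, because now
\[
\frac1{\sigma^3\ell}\ge\frac L{1500\mu}\cdot\frac G{\sqrt{92L\eps}} .\qedhere
\]
\end{proof}

\begin{remark}\label{rk:zeta}
The construction also gives information when a curvature bound is available. Take $f_1$ with $\sigma=1/2$ and $\ell=1/(7(T+1))$, where $T\ge2$. Then $L$, $\mu$, $G$ and $\Lambda$ can be taken to be absolute constants. Also $1/r=O(T^2)$, and $n/\eta$ is polynomial in $T$. So \eqref{eq:k1} and \eqref{eq:k2} hold with $\kappa=O(T^2\log T)$. The curvature is at least $-6\kappa^2$, so the factor $\zeta$ of the introduction is $O(T^2\log T)$. In the worst case, therefore, every algorithm needs $\Omega(\sqrt{\zeta/\log\zeta})$ projections to reduce the gap by a constant factor, even when $L/\mu$ is bounded.
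\end{remark}

\section{Conclusion}\label{sec:concl}

We have determined how many metric projections smooth convex optimization requires on Hadamard manifolds when no curvature bound is assumed. The answer depends on the gradient at the solution, a quantity that plays no role in the Euclidean bounds. If that gradient may be nonzero, the optimal rate is $T^{-2/3}$ for convex objectives and $T^{-2}$ for strongly convex ones. The lower bounds apply in particular to both methods of \cite{FGGL}, under every stepsize rule. The upper bounds are reached by projecting less often.

Several questions remain. We have not settled whether the one-step iteration \eqref{eq:pg} attains the rate $T^{-2/3}$ under {\bf(A1)}, or whether any explicit method does so with a bounded number of gradients per projection. For manifolds with a given curvature bound, the optimal power of $\zeta$ in the strongly convex case lies between $1/2$ and $1$, by Remark~\ref{rk:zeta} and \cite{MRCP}.

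\begin{thebibliography}{99}\small
\bibitem{BacakMeans} M. Ba\v c\'ak. Computing medians and means in Hadamard spaces. \emph{SIAM J. Optim.}, 24:1542--1566, 2014.
\bibitem{Banert} S. Banert. Backward--backward splitting in Hadamard spaces. \emph{J. Math. Anal. Appl.}, 414:656--665, 2014.
\bibitem{BeckTeboulle} A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. \emph{SIAM J. Imaging Sci.}, 2:183--202, 2009.
\bibitem{BJJP} R. Bergmann, H. Jasa, P. John, and M. Pfeffer. The intrinsic Riemannian proximal gradient method for convex optimization. arXiv:2507.16055.
\bibitem{BO} R. L. Bishop and B. O'Neill. Manifolds of negative curvature. \emph{Trans. Amer. Math. Soc.}, 145:1--49, 1969.
\bibitem{Boumal} N. Boumal. \emph{An Introduction to Optimization on Smooth Manifolds}. Cambridge University Press, 2023.
\bibitem{BH} M. R. Bridson and A. Haefliger. \emph{Metric Spaces of Non-Positive Curvature}. Springer, 1999.
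\bibitem{Cris26} C. Criscitiello. Tight lower bounds for Lipschitz geodesically convex optimization on hyperbolic space. arXiv:2610.26815.
\bibitem{CB22} C. Criscitiello and N. Boumal. Negative curvature obstructs acceleration for strongly geodesically convex optimization, even with exact first-order oracles. In \emph{COLT}, 2022.
\bibitem{CB23} C. Criscitiello and N. Boumal. Curvature and complexity: Better lower bounds for geodesically convex optimization. In \emph{COLT}, 2023.
\bibitem{CK} C. Criscitiello and J. Kim. Horospherically convex optimization on Hadamard manifolds. Part I: Analysis and algorithms. Preprint, 2025.
\bibitem{FGGL} O. P. Ferreira, M. L. N. Gon\c calves, A. M. Gonz\'alez, and M. S. Louzeiro. Projected gradient method on Hadamard manifolds. arXiv:2609.00540.
\bibitem{HM} L. Hamilton and A. Moitra. A no-go theorem for robust acceleration in the hyperbolic plane. In \emph{NeurIPS}, 2021.
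\bibitem{MRCP} D. Mart\'inez-Rubio, C. Roux, C. Criscitiello, and S. Pokutta. Accelerated methods for Riemannian min-max optimization ensuring bounded geometric penalties. arXiv:2305.16186.
\bibitem{MRP} D. Mart\'inez-Rubio, C. Roux, and S. Pokutta. Convergence and trade-offs in Riemannian gradient descent and Riemannian proximal point. arXiv:2403.10429.
\bibitem{NY} A. S. Nemirovski and D. B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{TJNO} K. K. Thekumparampil, P. Jain, P. Netrapalli, and S. Oh. Projection efficient subgradient method and optimal nonsmooth Frank--Wolfe method. In \emph{NeurIPS}, 2020.
\bibitem{Udriste} C. Udri\c ste. \emph{Convex Functions and Optimization Methods on Riemannian Manifolds}. Kluwer, 1994.
\bibitem{Wu26} W. Wu, H. Zhang, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin. Geodesically convex optimization in hyperbolic space: Matching lower bounds. arXiv:2610.12184.
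\bibitem{ZhangSra} H. Zhang and S. Sra. First-order methods for geodesically convex optimization. In \emph{COLT}, 2016.
\bibitem{Barrier} \emph{The $\Omega(\eps^{-2})$ complexity barrier for nonconvex constrained optimization despite higher-order smoothness}. arXiv:2612.32206.
\end{thebibliography}

\end{document}
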